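\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\reg}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AUUC}{\mathrm{AUUC}}
\newcommand{\Rk}{\mathfrak{R}}
\newcommand{\Fr}{\mathfrak{F}}
\newcommand{\Ds}{\mathfrak{D}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Generalization Guarantees for AUUC Maximization\\ without Pairwise Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the Area Under the Uplift Curve (AUUC) measured on a randomized trial predicts the value of a targeting model on new individuals. The bound of Betlei, Diemert and Amini, and its later refinements, pay for a Rademacher complexity over pairs of examples. We show that, for every class of models, this can be replaced by the ordinary Rademacher complexity of the individual scores, once each score is converted to its population rank. No margin, VC or smoothness assumption is needed, and no logarithmic factor is lost. For continuous scores and comparable class-conditional laws, we prove a matching lower bound for every class. On a class of norm-bounded linear models, the pairwise complexity is at least of order $m^{-1/3}$ while our bound is of order $m^{-1/2}$, where $m$ is the size of the smaller outcome class. A local version of the bound shows that empirical AUUC maximization attains minimax fast rates on nonparametric classes.
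\end{abstract}

\section{Introduction}

When a drug or a promotion can be given to only part of a population, one has to decide who comes first. Uplift Modeling does this by fitting a score on a randomized trial and treating future individuals in decreasing order of score. The usual measure of such an ordering is the Area Under the Uplift Curve (AUUC). The model is chosen on the trial data, so we need a guarantee that holds over the whole class of candidates.

\textbf{The cost of working with pairs.} Betlei, Diemert and Amini \cite{BDA} approach this by writing AUUC in terms of two bipartite ranking risks and covering the dependent pairs of examples by sets of independent pairs. This treats ranking as classification of pairs. A small change of the scores can flip every nearly tied pair in such a set, so the resulting complexity can be much larger than the true generalization gap.

\textbf{Why individual scores suffice.} The empirical AUUC compares each example with all examples of the opposite class. If the scores are spread out, moving one of them slightly changes only a small fraction of its comparisons. The statistic should therefore behave as a Lipschitz function of the scores, although its loss is discontinuous. The difficulty is that a model chosen after seeing the data may crowd the sample scores together. We show that the possible amount of crowding is itself controlled by the complexity of the scores.

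\textbf{Our contributions.}
\begin{itemize}
\item[$(a)$] Theorem~\ref{th:main} bounds the generalization gap of AUUC by a complexity over individuals, for arbitrary classes and distributions. Theorem~\ref{th:lower} gives conditions under which this is sharp for every class (Section~\ref{sec:bounds}).
\item[$(b)$] We derive a guarantee for a data-dependent penalty, and minimax fast rates for the empirical AUUC maximizer (Section~\ref{sec:learn}).
\item[$(c)$] We prove that the gain over fractional complexities can be polynomial in the sample size (Section~\ref{sec:compare}).
\end{itemize}

\section{Background}

\paragraph{Notations.} The trial has independent treatment and control groups $g\in\{T,C\}$ of sizes $n^g$. Group $g$ consists of i.i.d.\ pairs $(X,Y)$ with $X\sim P_X$, $Y\in\{0,1\}$ and $\E[Y|X]=\eta^g(X)$. The treatment effect is $\tau=\eta^T-\eta^C$. We set $\bar y^g=\E\eta^g(X)\in(0,1)$ and $\lambda^g=\bar y^g(1-\bar y^g)$.

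As in \cite{BDA}, control labels are reverted: the positives are the individuals with $Y=1$ in group $T$ and those with $Y=0$ in group $C$. Let $P^g_\pm$ be the laws of $X$ in the two classes of group $g$, let $n^g_\pm\ge1$ be the class sizes, and let $m^g=\min(n^g_+,n^g_-)$. Except in Theorem~\ref{th:fast} and Corollary~\ref{cor:minimax}, probabilities and expectations over the sample are conditional on the labels.

Throughout, $\F$ is a nonempty class of real-valued scoring functions, and suprema are assumed measurable. The $\sigma_i$ are independent uniform signs. The letter $K$ denotes a universal constant whose value may change between occurrences.

\paragraph{Ranks and AUUC.} To break ties, give each individual an independent uniform variable $\xi\in[0,1]$. The \emph{rank transform} of $f$ under a law $Q$ is
\[
u^Q_f(x,\xi)=Q\{f<f(x)\}+\xi\,Q\{f=f(x)\}.
\]
It is uniform on $[0,1]$ when $X\sim Q$ \cite{Ru}.

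\begin{definition}[Area Under the Uplift Curve]
With $u_f=u_f^{P_X}(X,\xi)$,
\[
\AUUC(f)=\int_0^1\E\big[\tau(X)\one_{u_f>1-q}\big]\,dq=\E[\tau(X)u_f].
\]
\end{definition}

\paragraph{Ranking risks.} Let $\ell_f(x,x')=\one_{f(x)<f(x')}+\frac12\one_{f(x)=f(x')}$. The risk $R^g(f)$ is the mean of $\ell_f$ under $P^g_+\otimes P^g_-$. The empirical risk $\hat R^g(f)$ is its average over the $n^g_+n^g_-$ positive--negative pairs of group $g$. Counting empirical ties as full errors only increases $\hat R^g$, so our lower bounds on AUUC also hold with that convention.

\section{Generalization Bounds for AUUC and Learning Guarantees}

We recall how AUUC reduces to ranking risks (Section~\ref{sec:link}), state the new bounds (Section~\ref{sec:bounds}) and apply them to learning (Section~\ref{sec:learn}). Earlier work is discussed in Section~\ref{sec:related}. Complete proofs are in the Appendix.

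\subsection{From AUUC to Bipartite Ranking}\label{sec:link}

The following decomposition is Proposition 1 of \cite{BDA}, which builds on \cite{Ku}.

\begin{pro}\label{pr:dec}
Let $\gamma=\bar y^T-\frac12(\bar y^T)^2-\frac12(\bar y^C)^2$. Then $\AUUC(f)=\gamma-\lambda^TR^T(f)-\lambda^CR^C(f)$.
\end{pro}

We accordingly define the empirical criterion and the generalization gap by
\[
\widehat{\AUUC}(f)=\gamma-\lambda^T\hat R^T(f)-\lambda^C\hat R^C(f),\qquad G(f)=\widehat{\AUUC}(f)-\AUUC(f).
\]
Up to constants, and with $t=\log(2/\delta)$, Theorem 1 of \cite{BDA} bounds $G$ by
\begin{equation}\label{eq:old}
\sum_g\lambda^g\Big(\Fr^g+\sqrt{\frac{\nu^g t}{m^g}}+\frac t{m^g}\Big),\qquad
\Fr^g=\frac1{m^g}\E\sup_{f\in\F}\sum_{i=1}^{m^g}\sigma_i\ell_f(X_i^+,X_i^-).
\end{equation}
Here the pairs are i.i.d.\ from $P^g_+\otimes P^g_-$, so $\Fr^g$ is the fractional Rademacher complexity of the loss class for a cover by maximum matchings. The quantity $\nu^g=\sup_fR^g(f)(1-R^g(f))$ is the largest variance of the loss when there are no ties.

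In the printed statement of \cite{BDA}, the complexity and the variance are those of the scores, not of the losses. That version cannot hold for the $0/1$ loss. Multiplying all scores by a factor tending to zero changes no ranking and reduces the penalty to $O(\sum_g1/m^g)$, whereas the empirical risk of a single model typically fluctuates at scale $(m^g)^{-1/2}$. We therefore compare with \eqref{eq:old}.

\subsection{Rank Complexity Bounds}\label{sec:bounds}

AUUC depends on a model only through its ordering, so we may choose a convenient scale for each model.

\begin{definition}[Regular representation]
A \emph{$\kappa$-regular representation} of $\F$ in group $g$ is a family $\U^g=(u_f)_{f\in\F}$ such that:
\begin{enumerate}
\item $u_f(x,\xi)=\theta_f(f(x),\xi)$, where $\theta_f:\R\times[0,1]\to[0,1]$ is nondecreasing for the lexicographic order;
\item $u_f(X,\xi)$ has a density bounded by $\kappa$, both for $X\sim P^g_+$ and for $X\sim P^g_-$.
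\end{enumerate}
\end{definition}

Necessarily $\kappa\ge1$. If $P^g_\pm\le\kappa Q$ as measures, the rank transforms $u^Q_f$ are $\kappa$-regular. Taking $Q=(P^g_++P^g_-)/2$ shows that \emph{every class has a $2$-regular representation under every distribution}.

\begin{definition}[Rank complexity]
Let $\Rad_k(\U;P)=\frac1k\E\sup_f\sum_{i=1}^k\sigma_iu_f(X_i,\xi_i)$, with $X_i$ i.i.d.\ from $P$. The rank complexity and the squared diameter of $\U^g$ are
\[
\Rk^g=\Rad_{m^g}(\U^g;P^g_+)+\Rad_{m^g}(\U^g;P^g_-),\qquad r^g=\max_\pm\sup_{f,f'}\E_{P^g_\pm}(u_f-u_{f'})^2 .
\]
\end{definition}

\begin{theo}\label{th:main}
Let $\F$ be any class, with $\kappa$-regular representations $\U^T$ and $\U^C$. Let $0<\delta<1$ and $t=\log(2/\delta)$. Each of the following holds with probability at least $1-\delta$.

(i) For all $f\in\F$,
\[
\AUUC(f)\ge\gamma-\big(\lambda^T\hat R^T(f)+\lambda^C\hat R^C(f)\big)-K\sum_g\lambda^g\Big(\kappa\,\Rk^g+\sqrt{\frac{\nu^gt}{m^g}}+\frac{\kappa t}{m^g}\Big),
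\]
and the same penalty bounds $|G(f)|$.

(ii) For all $f,f'\in\F$,
\[
|G(f)-G(f')|\le K\kappa\sum_g\lambda^g\Big(\Rk^g+\sqrt{\frac{r^gt}{m^g}}+\frac t{m^g}\Big).
\]
\end{theo}

\textit{Sketch of proof.} After symmetrization with a ghost sample, the terms that are quadratic in the signs cancel. What remains is a Rademacher process indexed by empirical ranks. Ranks are a Lipschitz function of the score vector when its coordinates are well separated. A chaining argument shows that every score vector of the class can be separated by a small move in $\ell_1$.

\smallskip
Part (i) is \eqref{eq:old} with $\Fr^g$ replaced by $\kappa\Rk^g$, and $\kappa=2$ is always available. It also gives a valid form of the dimension-free bound sought in \cite{BDA}. Consider linear or kernel models with $\|w\|\le\Lambda$ and $\|x\|\le M$, whose scores have densities at most $D$ under each $P^g_\pm$. An affine rescaling to $[0,1]$ has $\kappa=2D\Lambda M$ and $\Rk^g\le(m^g)^{-1/2}$. The complexity term is thus at most $2D\Lambda M/\sqrt{m^g}$, for the $0/1$ loss itself.

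The next result shows that rank complexity determines the size of the gap.

\begin{theo}\label{th:lower}
Suppose that $f(X)$ has no atoms for any $f\in\F$, and that $\kappa^{-1}P^g_-\le P^g_+\le\kappa P^g_-$ in both groups. Let $\U^g$ be the rank transforms under the law of the larger class of group $g$. Then
\[
\frac1{80\kappa^2}\sum_g\lambda^g\Big(\Rk^g+\frac1{\sqrt{m^g}}\Big)\le\E\sup_{f\in\F}|G(f)|\le K\kappa\sum_g\lambda^g\Big(\Rk^g+\frac1{\sqrt{m^g}}\Big).
\]
\end{theo}

\textit{Sketch of proof.} Averaging over the larger class leaves an ordinary empirical process indexed by $\U^g$, to which desymmetrization applies.

\subsection{Guarantees for AUUC Maximization}\label{sec:learn}

We first give a bound with explicit constants that requires no knowledge of a representation. Suppose the class sizes are even. Split every class in half, independently of the features, and let $\hat R^g_1,\hat R^g_2$ be the risks on the two halves. The maximal discrepancy, in the sense of \cite{BBL}, is $\Ds^g=\sup_f(\hat R^g_1(f)-\hat R^g_2(f))$.

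\begin{pro}\label{pr:data}
With probability at least $1-\delta$, for all $f\in\F$,
\[
\AUUC(f)\ge\widehat{\AUUC}(f)-\sum_g\lambda^g\Big(\Ds^g+3\sqrt{\frac{\log(2/\delta)}{m^g}}\Big).
\]
For every $\kappa$-regular representation, $\E\Ds^g\le\min\big\{4\Fr^g,\ K\kappa(\Rk^g+(m^g)^{-1/2})\big\}$.
\end{pro}

\textit{Sketch of proof.} The first claim is the bounded-differences argument of \cite{BBL}. The new part, the bound by $\Rk^g$, comes from the moment inequality behind Theorem~\ref{th:main}.

\smallskip
As in \cite{BDA}, $\widehat{\AUUC}$ involves the two means $\bar y^g$. It is $1$-Lipschitz in each, so using the sample means $\hat y^g$ costs at most $\sum_g|\hat y^g-\bar y^g|$, uniformly in $f$.

We now turn to fast rates. Let $\hat\lambda^g=\hat y^g(1-\hat y^g)$, and let the empirical AUUC maximizer $\hat f$ minimize $\sum_g\hat\lambda^g\hat R^g(f)$ over $\F$ (it is arbitrary if a class is empty). The regret is $\reg(f)=\AUUC(\tau)-\AUUC(f)$. In the next two statements $u_f=u_f^{P_X}$, $\|\cdot\|$ is the $L_2$ norm under the law of $(X,\xi)$, and $n=\min(n^T,n^C)$.

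\begin{theo}\label{th:fast}
Suppose that $c\le\bar y^g\le1-c$ in both groups, with $c>0$, and that $\tau(X)$ has a density bounded by $\beta$. Let $\psi(r)/\sqrt r$ be nonincreasing, with
\[
\psi(r)\ge\Rad_n\big(\{u_f:f\in\F\cup\{\tau\},\ \|u_f-u_\tau\|^2\le r\};P_X\big)\quad\text{for all }r>0,
\]
and let $r_n>0$ satisfy $\psi(r_n)\le r_n$. With probability at least $1-\delta$,
\[
\reg(\hat f)\le2\inf_{f\in\F}\reg(f)+K'\Big(r_n+\frac{\log(2/\delta)}n\Big),
\]
where $K'$ depends only on $c$ and $\beta$.
\end{theo}

\textit{Sketch of proof.} Strong convexity gives $\|u_f-u_\tau\|^2\le2\beta\reg(f)$. We then localize as in \cite{BBM}, applying the bound of Theorem~\ref{th:main}(ii) to balls around $u_\tau$.

\begin{cor}\label{cor:minimax}
Fix $P_X$, $0<\alpha<2$ and a class $\F$ of atomless scores. Suppose that, in $L_2(P_X)$, the class $\{u_f\}$ has bracketing entropy at most $c_2\epsilon^{-\alpha}$, and covering entropy at least $c_1\epsilon^{-\alpha}$ for small $\epsilon$, with $c_1,c_2>0$. Consider all trials with $n^T=n^C=n$ and $\bar y^g\in[\frac14,\frac34]$, in which $\tau(X)$ has density at most $2$ and some $f\in\F$ has zero regret. The minimax expected regret over these trials is of order $n^{-2/(2+\alpha)}$, and $\hat f$ attains this order.
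\end{cor}

The upper bound uses only the bracketing condition. If the scores have densities at most $D$ under $P_X$, then $\|u_f-u_{f'}\|_\infty\le2D\|f-f'\|_\infty$. For such models in a H\"older ball of smoothness $s>d/2$ on $[0,1]^d$, we may thus take $\alpha=d/s$, and the regret is $O(n^{-2s/(2s+d)})$.

\subsection{Related Works}\label{sec:related}

\textbf{Fractional covers.} The bound of \cite{BDA} rests on \cite{UAG,RA}. Shao and Wu \cite{SW} extend this framework to several tasks, add a fixed-point analysis and apply it to AUUC. Their bounds use local fractional complexities. Their fast rates either put a factor larger than one on the empirical risk or, for the excess risk, assume a Lipschitz loss and a Bernstein condition.

\textbf{$U$-processes.} Agarwal et al.\ \cite{AG} bound the AUC gap by rank-shatter coefficients. Cl\'emen\c con, Lugosi and Vayatis \cite{CLV} showed that using all pairs yields fast rates, in particular when the regression function has a bounded density. Our assumption on $\tau$ is the analogue of theirs. They control the degenerate part of the Hoeffding decomposition by additional Rademacher chaos terms, which they evaluate for VC classes. Cl\'emen\c con, Limnios and Vayatis \cite{CLiV} treat general rank statistics for VC classes with smooth score densities. Their Remark 1 notes that a Rademacher analysis along those lines would involve several kinds of complexity. Proposition~\ref{pr:moment} below shows that for the AUC the ordinary one suffices. Margin bounds \cite{RS} also use complexities of scores, but they replace the empirical risk by a margin risk.

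\textbf{Rates and treatment rankings.} H\"older rates for plug-in AUC rules are studied in \cite{CR}. Corollary~\ref{cor:minimax} concerns direct maximization of the metric. Yadlowsky et al.\ \cite{Y} develop asymptotic inference for a given prioritization rule, and Arno et al.\ \cite{Ar} learn treatment rankings with an orthogonal surrogate loss.

\textbf{Tools.} We rely on the Bednorz--Lata\l a theorem \cite{BL}. Lemma~\ref{le:chain} follows the idea of the chain rules of Maurer \cite{Ma} and of Chu and Raginsky \cite{ChR}, the latter of which also uses \cite{BL}. The view of ranks as a projection onto the permutahedron is from \cite{Bl}.

\section{Comparison with fractional bounds}\label{sec:compare}

\begin{pro}\label{pr:sep}
(i) In the setting of Theorem~\ref{th:lower}, $\Rk^g\le(1+\kappa)\Fr^g$.

(ii) Let $m^T=m^C=m$. Let $X=(X_0,X')$ be independent of $Y$, where $X_0$ is uniform on $[0,1]$ and $X'$ is an independent uniform element of the standard basis of $\R^{4m}$. The class $\F=\{x\mapsto x_0+\langle w,x'\rangle:\|w\|_2\le1\}$ has a $3$-regular representation, and
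\[
3\,\Rk^g\le2m^{-1/2},\qquad\text{while}\qquad\Fr^g\ge m^{-1/3}/24 .
\]
\end{pro}

\textit{Sketch of proof.} Part (i) follows from Jensen's inequality. In (ii), about $m^{2/3}$ of $m$ independent pairs have first coordinates within $m^{-1/3}$ of each other. A unit weight vector can decide that many such pairs at will.

\smallskip
To certify a gap of $\epsilon$ on this family, Theorem~\ref{th:main} needs $m$ of order $\epsilon^{-2}$, whereas \eqref{eq:old} needs at least order $\epsilon^{-3}$.

\section{Conclusion and future works}

The generalization gap of AUUC is bounded by the Rademacher complexity of population ranks, and under the conditions of Theorem~\ref{th:lower} it is characterized by it. Our gains concern rates: we have not made $K$ explicit, and we make no claim of numerical improvement on a particular dataset. The constants in the AUUC bound of Proposition~\ref{pr:data} are explicit, but computing $\Ds^g$, like computing $\hat f$, is a nonconvex problem. Efficient approximations, and extensions to criteria that emphasize the top of the list, are natural next steps.

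\section*{Appendix}

\subsection*{Known results used}

For a bounded $A\subset\R^N$, let $b(A)=\E\sup_{u\in A}\langle\sigma,u\rangle$, and let $b_G(A)$ be the same quantity with a standard Gaussian vector. Diameters and distances $d(\cdot,\cdot)$ are Euclidean. We write $\osc=\sup-\inf$, which is a seminorm. Besides the usual symmetrization and contraction inequalities, we use the following facts.

\begin{itemize}
\item[(F1)] \emph{Bernoulli decomposition and majorizing measures} \cite[Theorem 1.1]{BL}, \cite[Chapter 2]{Ta}. There is $A'\subset\R^N$ with $b_G(A')\le Kb(A)$ such that each point of $A$ is within $\ell_1$ distance $Kb(A)$ of a point of $A'$. There are also sets $A_s$ with $|A_0|=1$, $|A_s|\le2^{2^s}$ and $\sup_{v\in A'}\sum_{s\ge0}2^{s/2}d(v,A_s)\le Kb(A)$.

\item[(F2)] \emph{Chaining and Gaussian comparison} \cite{Ta,BLM}. If $|W_0|=1$ and $\log|W_s|\le13\cdot2^s$, then $b(W)\le K\sup_{w\in W}\sum_s2^{s/2}d(w,W_s)$. Also $b\le\sqrt{\pi/2}\,b_G$, and $b_G(\Gamma(A))\le Lb_G(A)$ if $\Gamma$ is $L$-Lipschitz in $\ell_2$.

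\item[(F3)] \emph{Concentration of Rademacher suprema} \cite{BLM}. For $p\ge1$,
\[
\|\osc_{w\in W}\langle\sigma,w\rangle\|_{L_p}\le2b(W)+K\sqrt p\,\diam W .
\]
With Khintchine's inequality, this gives $\|\sup_{w}|\langle\sigma,w\rangle|\|_{L_p}\le2b(W)+K\sqrt p\sup_w\|w\|_2$.

\item[(F4)] \emph{Self-bounding variables} \cite[Section 3.3, Theorem 6.12]{BLM}. Let $z_i$ be independent, and let $\phi$ range over a class of $[0,1]$-valued functions. Both $\sup_\phi\sum_i\phi(z_i)$ and $\E_\sigma\sup_\phi\sum_i\sigma_i\phi(z_i)$ are self-bounding. Hence either variable $S$ satisfies $\|S\|_{L_p}\le K(\E S+p)$ for $p\ge1$.

\item[(F5)] $\Rad_k$ is nonincreasing in $k$ and $k\Rad_k$ is nondecreasing. If $P\le\kappa P'$, then $\Rad_k(\U;P)\le\kappa\Rad_k(\U;P')$.
\end{itemize}

All parts of (F5) follow from Jensen's inequality. For the last, write $P'$ as a mixture giving weight $1/\kappa$ to $P$. Average out the signs of the points from the other component, and then average the mixture indicators.

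\subsection*{Proofs}

\begin{proof}[Proof of Proposition~\ref{pr:dec}]
We have $\E_\xi u^{P_X}_f(x,\xi)=1-\E\ell_f(x,X')$ with $X'\sim P_X$. Decomposing $P_X$ into the laws of the two classes of group $g$ gives
\begin{equation}\label{eq:arm}
\E[\eta^Tu_f]=\tfrac12(\bar y^T)^2+\lambda^T(1-R^T(f)),\qquad\E[\eta^Cu_f]=\tfrac12(\bar y^C)^2+\lambda^CR^C(f).
\end{equation}
The claim follows by subtraction.
\end{proof}

The proof of Theorem~\ref{th:main} uses three deterministic lemmas.

\begin{lem}[Ranks of separated vectors]\label{le:rank}
Let $\{1,\dots,N\}=I\sqcup J$. There is a map $\Gamma:\R^N\to\R^N$ with the following properties.
\begin{enumerate}
\item If $|v_i-v_j|\ge1$ for all $i\ne j$, then $\Gamma(v)_i=\frac12\sum_j\sign(v_i-v_j)$, where $j$ ranges over the part not containing $i$.
\item For every bounded $V$, $b(\Gamma(V))\le Kb(V)$ and $\diam\Gamma(V)\le2\diam V$.
\end{enumerate}
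\end{lem}

\begin{proof}
Consider the convex set of row-sum vectors $q$ of antisymmetric matrices $y$ with entries in $[-\frac12,\frac12]$. Let $\Pi$ be the Euclidean projection onto it, which is $1$-Lipschitz in $\ell_2$. For any vector $z$ we have $\langle z,q\rangle=\sum_{i<j}(z_i-z_j)y_{ij}$. Now $q=\Pi(v)$ if and only if $q$ maximizes $\langle z,\cdot\rangle$ over the set for $z=v-q$, that is, if and only if
\begin{equation}\label{eq:kkt}
y_{ij}=\tfrac12\quad\text{whenever }z_i>z_j .
\end{equation}

Suppose that the gaps of $v$ are at least $1$, and take $y_{ij}=\frac12\sign(v_i-v_j)$. Along the order of $v$, the vector $q$ increases in steps of exactly $1$, so $z=v-q$ is nondecreasing. Thus \eqref{eq:kkt} holds and $\Pi(v)_i=\frac12\sum_{j=1}^N\sign(v_i-v_j)$.

Next take any $v,v'$, with associated $q,y,z$ and $q',y',z'$, and let $e_i=\sign(z_i-z_i')$. If $e_i>e_j$, then $z_i-z_j>z'_i-z'_j$, so $z_i>z_j$ or $z'_i<z'_j$. In either case \eqref{eq:kkt} gives $y_{ij}\ge y'_{ij}$. Hence $\langle e,q-q'\rangle\ge0$, and
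\[
\|z-z'\|_1=\langle e,z-z'\rangle\le\langle e,v-v'\rangle\le\|v-v'\|_1 .
\]
So $\Pi$ is $2$-Lipschitz in $\ell_1$.

Set $\Gamma(v)=\Pi(v)-\Pi(v_I)\oplus\Pi(v_J)$, using the projection of the appropriate dimension on each part. Property 1 holds, and $\Gamma$ is $2$-Lipschitz in $\ell_2$ and $4$-Lipschitz in $\ell_1$. With $V'$ given by (F1), fact (F2) yields
\[
b(\Gamma(V))\le Kb(V)+b(\Gamma(V'))\le Kb(V)+Kb_G(V')\le Kb(V).\qedhere
\]
\end{proof}

For $0<a\le1$, let $\Phi_a$ be the set of $1$-Lipschitz functions $\phi:[0,1]\to[0,1]$ with $\int_0^1\phi\le a$. These act on vectors coordinatewise. We measure the crowding of a nonempty set $A\subset[0,1]^N$ by
\[
Z=\sup_{u\in A,\ \phi\in\Phi_a}\sum_{i=1}^N\phi(u_i).
\]
The constant function $a$ shows that $Z\ge Na$.

\begin{lem}[Separating the coordinates]\label{le:spread}
Let $h=a/(3Z)$ and $u\in A$, and order the coordinates in any way such that $u_1\le\dots\le u_N$. There is $v$ with $v_{i+1}-v_i\ge h$ for all $i$, $\|v-u\|_1\le Z$ and $\|v-u\|_2^2\le Z$.
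\end{lem}

\begin{proof}
Set $v_1=u_1$ and $v_i=\max(u_i,v_{i-1}+h)$. Cut the indices into runs, starting a new run whenever $v_i=u_i$. If a run starts at $i$ and has $k$ elements, each index $l$ in it satisfies $u_i\le u_l\le v_l=u_i+(l-i)h$. Let $H=h\sum_{\rm runs}k^2$. Then $\|v-u\|_1\le H$ and $\|v-u\|_\infty\le Nh\le\frac13$, so it suffices to prove $H\le Z$.

To each run attach the function $x\mapsto\big(kh-d(x,[u_i,u_i+kh])\big)_+$, whose integral over $\R$ is $2k^2h^2$. Let $\phi$ be the maximum of these functions on $[0,1]$. It is $1$-Lipschitz and $[0,1]$-valued, with $\int\phi\le2hH$ and $\sum_l\phi(u_l)\ge H$. If $2hH>a$, then $a\phi/(2hH)$ belongs to $\Phi_a$, which gives $Z\ge a/(2h)=3Z/2$, a contradiction. Hence $\phi\in\Phi_a$ and $H\le Z$.
\end{proof}

\begin{lem}[Complexity of the test functions]\label{le:chain}
$b(\{\phi(u):u\in A,\ \phi\in\Phi_a\})\le K\big(b(A)+Na+\sqrt Z+1\big)$.
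\end{lem}

\begin{proof}
\emph{Approximating $\phi$ from below.} For $s\ge0$ let $\delta_s=3(a4^{-s})^{1/3}$. We construct $1$-Lipschitz functions $\phi_s$ with
\begin{equation}\label{eq:below}
(\phi-\delta_s)_+\le\phi_s\le\phi .
\end{equation}
Since $\frac12(\max\phi)^2\le\int\phi\le a$, we have $\max\phi\le\delta_0$ and can take $\phi_0=0$.

For $s\ge1$, let $M=\lceil(4^s/a)^{1/3}\rceil$ and $k_l=(\lfloor M\phi(l/M)\rfloor-1)_+$ for $0\le l\le M$. Let $\phi_s$ interpolate linearly the values $k_l/M$ at the points $l/M$. It is $1$-Lipschitz because $|k_{l+1}-k_l|\le1$. On a grid cell adjacent to $l/M$ we have $\phi-3/M\le k_l/M\le\phi$. This gives \eqref{eq:below}, and by integration $\sum_lk_l\le2aM^2$. Using $\binom{i+j}{i}\le e^{2\sqrt{ij}}$, the number of possible functions $\phi_s$ is at most
\[
\binom{M+1+\lfloor2aM^2\rfloor}{M+1}\le\exp\big(4\sqrt{aM^3}\big)\le\exp(12\cdot2^s).
\]
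Let $s_0$ be the least $s\ge0$ with $2^s\ge1/a$. Then
\begin{equation}\label{eq:sum}
\delta_{s_0}\le3a,\qquad\sum_{s<s_0}\sqrt{2^s\delta_s}=\sqrt3\sum_{s<s_0}(a2^s)^{1/6}\le K .
\end{equation}
Redefine $\phi_s=\phi_{s_0}$ for $s>s_0$. Extend all functions to $\R$ by their values at the endpoints of $[0,1]$.

\emph{Chaining.} Take $A'$ and $A_s$ from (F1). For $u\in A$ choose $v\in A'$ with $\|u-v\|_1\le Kb(A)$, and let $v^s$ be a point of $A_s$ nearest to $v$. Then
\begin{equation}\label{eq:l1}
\|\phi(u)-\phi_{s_0}(v)\|_1\le3Na+Kb(A),\qquad\sum_i\phi(v_i)\le Z+Kb(A).
\end{equation}
For $s<s_0$, \eqref{eq:below} gives $|\phi_{s_0}-\phi_s|\le\min(\delta_s,\phi)$, so $(\phi_{s_0}-\phi_s)^2\le\delta_s\phi$. Therefore, for every $s$,
\[
\|\phi_{s_0}(v)-\phi_s(v^s)\|_2\le\one_{s<s_0}\sqrt{\delta_s(Z+Kb(A))}+\|v-v^s\|_2 .
\]
There are at most $\exp(13\cdot2^s)$ vectors $\phi_s(v^s)$, and only one for $s=0$. By (F1), (F2) and \eqref{eq:sum}, the set of vectors $\phi_{s_0}(v)$ has $b\le K\sqrt{Z+Kb(A)}+Kb(A)$. The first inequality of \eqref{eq:l1} finishes the proof.
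\end{proof}

We now work in one group and drop the superscript $g$. The next statement applies to any bipartite ranking problem.

\begin{pro}\label{pr:moment}
Let $\Delta=R-\hat R$. For every $\kappa$-regular representation and every $p\ge1$,
\begin{align}
\|\osc_f\Delta(f)\|_{L_p}&\le K\kappa\big(\Rk+\sqrt{rp/m}+p/m\big),\label{eq:osc}\\
\|\sup_f|\Delta(f)|\|_{L_p}&\le K\big(\kappa\Rk+\sqrt{\nu p/m}+\kappa p/m\big).\label{eq:abs}
\end{align}
\end{pro}

\begin{proof}
Let $\mu=m\Rk+p$ and $a=\mu/(\kappa m)$. If $a>1$, then $\kappa\mu/m>1$ and both claims follow from $|\Delta|\le1$. Assume $a\le1$.

\emph{Step 1: a linear process.} Order individuals lexicographically by $(f(X),\xi)$. The $\xi$'s are almost surely distinct, so this order is strict for all $f$ simultaneously. Let $\tilde R(f)$ be its empirical risk on $m$ positives and $m$ negatives. Averaging $\tilde R$ over the $\xi$'s and over the choice of subsample gives $\hat R$. Let $\tilde R'$ be an independent copy of $\tilde R$, computed on a ghost sample. For either seminorm $\mathcal N=\osc_f$ or $\mathcal N=\sup_f|\cdot|$, Jensen's inequality gives
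\[
\|\mathcal N(\Delta)\|_{L_p}\le\|\mathcal N(R-\tilde R)\|_{L_p}\le\|\mathcal N(\tilde R'-\tilde R)\|_{L_p}.
\]

Pool the $N=4m$ points, with positives $I$ and negatives $J$. Put $s_{ij}=\frac12$ if $f$ orders $i$ above $j$, and $s_{ij}=-\frac12$ otherwise. Let $w_i(f)=\sum_js_{ij}$, summed over the class opposite to $i$.

Swap each point with its ghost independently with probability $\frac12$, which preserves the joint law. Let $\varepsilon_i=1$ if $i$ ends in the original sample and $\varepsilon_i=-1$ otherwise. Since $\one_{\varepsilon_i=\varepsilon_j=1}-\one_{\varepsilon_i=\varepsilon_j=-1}=(\varepsilon_i+\varepsilon_j)/2$, the process $\tilde R'-\tilde R$ has the law of
\begin{equation}\label{eq:lin}
\frac1{m^2}\sum_{i\in I,\,j\in J}s_{ij}\frac{\varepsilon_i+\varepsilon_j}2=\frac1{2m^2}\Big(\sum_{i\in I}\varepsilon_iw_i(f)-\sum_{j\in J}\varepsilon_jw_j(f)\Big).
\end{equation}
Split the right side into the terms of the points that were initially original and those that were initially ghosts. Within each part the signs are independent. Completing each part to all $N$ coordinates with fresh signs can only increase its norm, again by Jensen's inequality. Thus
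\begin{equation}\label{eq:sym}
\|\mathcal N(R-\tilde R)\|_{L_p}\le m^{-2}\|\mathcal N(\langle\sigma,w(f)\rangle)\|_{L_p}.
\end{equation}

\emph{Step 2: from ranks to scores.} Let $A=\{(u_f(X_i,\xi_i))_{i\le N}:f\in\F\}$ and $W=\{w(f):f\in\F\}$. The function $u_f$ is nondecreasing along the order defined by $f$. Lemma~\ref{le:spread}, applied with that order, gives a vector $v(f)$, and Lemma~\ref{le:rank} gives $w(f)=\Gamma(v(f)/h)$. As $1/h=3Z/a$, we obtain
\begin{equation}\label{eq:W}
b(W)\le K\frac Za\big(b(A)+Z\big),\qquad\diam W\le K\frac Za\big(\diam A+\sqrt Z\big).
\end{equation}

\emph{Step 3: moments.} Splitting the pool into four blocks of size $m$ gives $\E b(A)\le2m\Rk$. By regularity, $\E\phi(u_f(X_i,\xi_i))\le\kappa a$ for all $\phi\in\Phi_a$. Symmetrization and Lemma~\ref{le:chain} then yield
\[
\E Z\le N\kappa a+K\big(m\Rk+Na+\sqrt{\E Z}+1\big)\le K\mu+K\sqrt{\E Z}.
\]
Hence $\E Z\le K\mu$. Symmetrization and contraction give $\E(\diam A)^2\le Nr+8\E b(A)$. Since $p\le\mu$, fact (F4) implies
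\[
\|Z\|_{L_{2p}}+\|b(A)\|_{L_{2p}}\le K\mu,\qquad\|\diam A\|_{L_{2p}}\le K\sqrt{mr+\mu}.
\]
Apply the Cauchy--Schwarz inequality in \eqref{eq:W} and use $\mu/a=\kappa m$:
\begin{equation}\label{eq:Wp}
\|b(W)\|_{L_p}\le K\kappa m\mu,\qquad\|\diam W\|_{L_p}\le K\kappa m\sqrt{mr+\mu}.
\end{equation}
By \eqref{eq:sym} and (F3), applied conditionally on the pool,
\[
\|\osc\Delta\|_{L_p}\le\frac{K\kappa}m\big(\mu+\sqrt{p(mr+\mu)}\big)\le\frac{K\kappa}m\big(\mu+\sqrt{pmr}\big).
\]
This is \eqref{eq:osc}.

\emph{Step 4: the variance term in \eqref{eq:abs}.} First restrict all suprema to the models with $R(f)\le\frac12$. These satisfy $R(f)\le2\nu$. Let $x=\|\sup_f|R-\tilde R|\|_{L_p}$.

The $\varepsilon_i$ sum to zero over each of $I$ and $J$. So in \eqref{eq:lin} and \eqref{eq:sym} we may replace $w$ by the vector $\bar w$ equal to $w-m$ on $I$ and $w+m$ on $J$. This translation does not change $b$. Now $|\bar w_i|\le2m$ is the number of misranked pooled pairs containing $i$. Hence $\|\bar w(f)\|_2^2\le16m^3R_{\rm pool}(f)$, where $R_{\rm pool}$ is the empirical risk on the pool.

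The process $R_{\rm pool}$ is an average of copies of $\tilde R$, so $\|\sup_fR_{\rm pool}\|_{L_p}\le2\nu+x$. By \eqref{eq:sym}, (F3) and \eqref{eq:Wp},
\[
x\le K\kappa\mu/m+K\sqrt{p(2\nu+x)/m},\qquad\text{hence}\qquad x\le K\kappa\mu/m+K\sqrt{p\nu/m}.
\]
For the models with $R(f)>\frac12$, translate in the opposite direction and count correctly ranked pairs. Adding the two bounds proves \eqref{eq:abs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $G=\sum_g\lambda^g\Delta^g$. Take $p=\max(t,1)\le t/\log2$. By Markov's inequality, a nonnegative variable exceeds $e$ times its $L_p$ norm with probability at most $e^{-p}\le\delta/2$. A union bound over the two groups gives (i) from \eqref{eq:abs} and (ii) from \eqref{eq:osc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The representations are $\kappa$-regular, so the upper bound follows from \eqref{eq:abs} with $p=1$.

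For the lower bound, fix a group and suppose that the larger class is the negative one; the other case is symmetric. As there are no atoms, $u_f$ does not depend on $\xi$, and the expectation of $\hat R(f)$ given the positives is $1-\frac1m\sum_iu_f(X_i^+)$. Let $\zeta_i(f)=u_f(X_i^+)-\E u_f(X_i^+)$. By Jensen's inequality,
\[
\E\sup_f|\Delta(f)|\ge S:=\frac1m\E\sup_f\Big|\sum_i\zeta_i(f)\Big| .
\]
Desymmetrization gives $\frac1m\E\sup_f|\sum_i\sigma_i\zeta_i(f)|\le2S$. Since $0\le\E u_f\le1$, it follows that $\Rad_m(\U;P_+)\le2S+m^{-1/2}$.

For any fixed $f$, the density bound gives $\E|\zeta_1(f)|\ge1/(4\kappa)$. By symmetry, Jensen's inequality and Khintchine's inequality,
\[
2mS\ge\E\Big|\sum_i\sigma_i|\zeta_i(f)|\Big|\ge\frac1{4\kappa}\E\Big|\sum_i\sigma_i\Big|\ge\frac{\sqrt{m/2}}{4\kappa}.
\]
Thus $m^{-1/2}\le12\kappa S$. By (F5), $\Rk\le(1+\kappa)\Rad_m(\U;P_+)\le28\kappa^2S$, so $\Rk+m^{-1/2}\le40\kappa^2S$.

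Finally, $\Delta^T$ and $\Delta^C$ are independent and centered. Hence $\E\sup|G|\ge\lambda^g\E\sup|\Delta^g|$ for each $g$, and we average these two inequalities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:data}]
Fix a group. Averaging over subsamples, and then over the first half, gives $\E\sup\Delta\le\E\sup(R-\hat R_2)\le\E\Ds$. Changing one point in a class of size $n_\pm$ changes $\sup\Delta-\Ds$ by at most $3/n_\pm$. The squares of these bounds sum to at most $18/m$. McDiarmid's inequality gives $\sup\Delta\le\Ds+3\sqrt{t/m}$ with probability at least $1-e^{-t}$. A union bound over the groups proves the first claim.

Each $\hat R_k$ is an average, over matchings, of means of $m/2$ independent pair losses. Jensen's inequality, symmetrization and the monotonicity in (F5), applied to the loss class, give $\E\Ds\le4\Fr$. Moreover,
\[
\E\Ds\le\E\sup(\hat R_1-R)+\E\sup(R-\hat R_2)=\E\osc(R-\hat R_2).
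\]
Apply \eqref{eq:osc} to a half sample, with $p=1$, $r\le1$ and $\Rad_{m/2}\le2\Rad_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Here $K'$ denotes constants depending only on $c$ and $\beta$.

\emph{Curvature.} Let $q$ be the quantile function of $\tau(X)$, so that $\tau=q(u_\tau)$ almost surely. The density bound gives $q(x')-q(x)\ge(x'-x)/\beta$ for $x<x'$. A primitive $\Psi$ of $q$ is thus strongly convex, and
\[
\Psi(u_f)\ge\Psi(u_\tau)+\tau\cdot(u_f-u_\tau)+(u_f-u_\tau)^2/(2\beta).
\]
Both $u_f$ and $u_\tau$ are uniform, so taking expectations gives
\begin{equation}\label{eq:curv}
\|u_f-u_\tau\|^2\le2\beta\,\reg(f).
\end{equation}

\emph{Labels.} Let $s=\log(8/\delta)$ and $\rho=r_n+s/n$. Since $\reg\le1$, we may assume $s/n\le c^2/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, both groups satisfy $|\hat y^g-\bar y^g|\le\sqrt{s/(2n)}\le c/2$. Then $m^g\ge cn/2$ and $|\hat\lambda^g-\lambda^g|\le\sqrt\rho$. Condition on such labels.

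\emph{Localization.} Since $P^g_\pm\le P_X/c$, the functions $u_f$ form a $(1/c)$-regular representation. For $k\ge0$ let $\F_k=\{f\in\F\cup\{\tau\}:\|u_f-u_\tau\|^2\le4^k\rho\}$. By (F5) and the assumptions on $\psi$, this class has
\[
\Rk^g\le4c^{-2}\psi(4^k\rho)\le4c^{-2}2^k\rho,\qquad r^g\le4^{k+1}\rho/c .
\]
Apply \eqref{eq:osc} with $p=s+k$ and Markov's inequality, noting that $p/n\le(1+k)\rho$. The total failure probability is at most $2\sum_ke^{-s-k}\le\delta/2$. Outside the failure event, for all $k$, all $f\in\F_k$ and both $g$,
\[
|\Delta^g(f)-\Delta^g(\tau)|\le K'2^k(1+k)\rho .
\]
By \eqref{eq:arm}, also $|R^g(f)-R^g(\tau)|\le\|u_f-u_\tau\|/\lambda^g\le(2/c)2^k\sqrt\rho$. Let $\hat\reg(f)=\sum_g\hat\lambda^g(\hat R^g(f)-\hat R^g(\tau))$. Since $\reg(f)=\sum_g\lambda^g(R^g(f)-R^g(\tau))$, we obtain
\[
|\hat\reg(f)-\reg(f)|\le K'2^k(1+k)\rho\le\frac{4^k\rho}{24\beta}+K'\rho\qquad(f\in\F_k).
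\]
For each $f$ take the least $k$ with $f\in\F_k$. Either $k=0$, or $4^k\rho\le8\beta\reg(f)$ by \eqref{eq:curv}. Hence $|\hat\reg-\reg|\le\reg/3+K'\rho$ on $\F$. For every $f\in\F$ we have $\hat\reg(\hat f)\le\hat\reg(f)$, so $\frac23\reg(\hat f)\le\frac43\reg(f)+2K'\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
\emph{Upper bound.} By \eqref{eq:curv}, $u_\tau$ is almost surely equal to some $u_f$ with $f\in\F$. We use the bracketing inequality \cite[Lemma 3.4.2]{VW}. For a class bounded by $1$ with $L_2$ norms below $\epsilon$, it bounds the expected uniform deviation of the sample means by $K(\mathcal J/\sqrt n+\mathcal J^2/(\epsilon^2n))$, where $\mathcal J=\int_0^\epsilon\sqrt{1+\log N_{[\,]}(x)}\,dx$.

Applied to the functions $\sigma\cdot(u_f-u_\tau)$, this lets us take $\psi(r)$ to be a constant multiple of $r^{1/2-\alpha/4}n^{-1/2}+r^{-\alpha/2}n^{-1}$. So $r_n=O(n^{-2/(2+\alpha)})$, and we integrate the tail in Theorem~\ref{th:fast}.

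\emph{Lower bound.} To $f\in\F$ associate the trial with $\eta^T=\frac14+\frac12u_f$ and $\eta^C=\frac12$. It belongs to the model, since $\bar y^g=\frac12$ and $\tau=\frac12u_f-\frac14$ has density $2$. All rank transforms are uniform, so in this trial every scoring function $f'$, in $\F$ or not, has
\[
\reg(f')=\tfrac12\E[u_f(u_f-u_{f'})]=\tfrac14\|u_f-u_{f'}\|^2 .
\]
The Kullback--Leibler divergence between the samples of two such trials is at most $\frac43n\|u_f-u_{f'}\|^2$.

We conclude by the argument of \cite{YB}. Let $\epsilon=n^{-1/(2+\alpha)}$, and compare each sample law with the uniform mixture over an $\epsilon$-net of the class. This shows that, for any prior, the mutual information between $f$ and the sample is at most $c_2\epsilon^{-\alpha}+\frac43n\epsilon^2=(c_2+\frac43)\epsilon^{-\alpha}$. A maximal $c_3\epsilon$-separated subset has log-cardinality at least $c_1(c_3\epsilon)^{-\alpha}$. For a small enough constant $c_3$, Fano's inequality shows that, in one of the corresponding trials, the output $f'$ of any given learner has $\|u_{f'}-u_f\|\ge c_3\epsilon/2$ with probability at least $\frac12$. Its expected regret there is at least $c_3^2\epsilon^2/32$.
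\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sep}]
(i) Average over the points of the larger class in the definition of $\Fr$. By Jensen's inequality, $\Fr$ is at least $\Rad_m(\U;P)$, where $P$ is the law of the smaller class. Then use (F5).

(ii) Take $u_f=(f+1)/3$. It has density at most $3$, because $X_0$ is uniform and independent of $X'$. Moreover,
\[
\Rad_m(\U;P_X)=\frac1{3m}\E\Big\|\sum_i\sigma_iX'_i\Big\|_2\le\frac1{3\sqrt m},
\]
which gives the first inequality.

For the second, let $\theta=m^{-1/3}/2$ and draw $m$ independent pairs. Call a pair \emph{free} if its two first coordinates differ by less than $\theta$, and the basis vector of its positive point occurs at no other of the $2m$ points. The first event has probability in $[\theta,2\theta]$. The second is independent of it and has probability at least $\frac12$. The number $F$ of free pairs therefore has $\E F\ge m^{2/3}/4$. It is dominated by a binomial variable of mean $m^{2/3}$, so $\E F^2\le2m^{4/3}$.

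Let $L=\lfloor\theta^{-2}\rfloor\ge3m^{2/3}$, and select $\min(F,L)$ free pairs without looking at the signs. For each selected pair $i$, give the basis vector of its positive point the weight $-\sigma_i\theta$, and set all other weights to zero. Then $\|w\|_2\le1$. The loss of a selected pair is $\one_{\sigma_i=1}$, and the other losses do not depend on $\sigma$. Hence
\[
m\Fr\ge\frac12\E\min(F,L)\ge\frac12\Big(\E F-\frac{\E F^2}{4L}\Big)\ge\frac{m^{2/3}}{24}.\qedhere
\]
\end{proof}

\end{document}
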